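\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\CC{\mathcal{C}}
\def\bc{\mathbf{c}}
\def\Reg{\mathcal{R}}

\title{A Deterministic Perspective to Minimax Online Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When an online clustering procedure is charged for each center it uses, its minimax regret over sequences with $s$ clusters is of order $s\sqrt{T\log T}$. We give a short and self-contained proof of this theorem of Li, Guedj and Loustau. The lower bound comes from a deterministic sequence on $s$ points, built by a rule with two cases, and needs neither optimal quantizers nor concentration inequalities. The upper bound is a direct computation with exponential weights. Both bounds come out slightly sharper than the original ones.
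\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In online learning, a forecaster commits to a decision, sees an observation, and suffers a loss, over $T$ successive rounds. No stochastic model is placed on the data. Performance is measured by the regret, that is, the excess of the cumulative loss over that of the best fixed decision in hindsight \citep[see][]{CBL2006}. Upper bounds on the regret are commonly obtained by exponential weighting \citep{LW1994}, and lower bounds by drawing the observations at random.
\medskip

In online clustering, the decision is a list of centers in $\R^d$ and the loss is the squared distance from the observation to the nearest one. For a fixed number of centers, \citet{CGKR2021} obtain a regret of order $\sqrt{T}$, up to logarithmic factors, by running exponential weights on a grid. \citet{BRS2020} record the bound $\mathcal{O}(\sqrt{kdT\log T})$ for $k$ centers and general Lipschitz losses, and prove lower bounds of order $\sqrt T$ for strongly convex losses. \citet{GLWZ2026} reduce the size of the grid by random projections. A variable number of centers is considered by \citet{Lou2014} and by \citet{LGL2018}.
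\medskip

Our subject is the minimax theorem of \citet[][Theorem 2]{LGL2018}. Each center costs $\sqrt{\log T/T}$ per round, and the data are restricted to sequences whose best penalized partition has exactly $s$ cells. Under two conditions on the parameters, recalled in \eqref{eq:conds}, the theorem states that the minimax regret $\mathcal{V}_T(s)$ satisfies
\begin{equation}\label{eq:original}
s\sqrt{T\log T}\left(1-\frac{2}{T}\left[1+\frac{s-1}{2s^2}\right]\right)\leq \mathcal{V}_T(s)\leq \mathrm{const.}\times s\sqrt{T\log T}.
\end{equation}
The later works cited above do not treat this penalized and constrained game, and we know of no proof of \eqref{eq:original} other than the original one. That proof samples the data from $s$ pairs of nearby points, after \citet{BLL1998}. It identifies the optimal quantizer of this distribution, shows by a binomial tail bound that the best penalized empirical partition has $s$ cells with high probability, and then accounts for the exceptional event. The upper bound goes through the online variance inequality of \citet{Aud2009} and the duality formula for the Kullback-Leibler divergence.
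\medskip

Our contribution is a proof which needs none of these steps. For the lower bound, we place the data on $s$ separated points and track the forecaster's \emph{surplus}: what it has paid so far, minus the price of $s$ centers per round. We visit the points in cyclic order as long as this can at worst halve the surplus. Otherwise the forecaster is using too few centers, and playing the worst covered point doubles the surplus. The surplus thus stays positive, which is the lower bound. Since only a small surplus is ever doubled, about half of the rounds or more are cyclic, which forces the sequence to have $s$ clusters. There is no exceptional event, so the factor in parentheses in \eqref{eq:original} becomes $1$.
\medskip

This halving and doubling rule appears to be new in this problem. The other ingredients are classical. Separated points are already used by \citet{BLL1998} and \citet{LGL2018}. Playing the worst covered point is a standard move, found for instance in \citet[][Theorem 4.3]{BRS2020}. Building a fixed sequence from the marginal distributions of a randomized algorithm is familiar from paging \citep{FKL1991}. Our upper bound is the usual analysis of exponential weights, with two known devices: the part of the loss known in advance is included in the weights, as in \citet{RS2013}, and the domain is contracted towards the comparator, as in \citet{BK1999}.
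\medskip

Section~\ref{sec:notation} describes the game and the forecaster. The results are stated in Section~\ref{sec:bounds} and proved in Section~\ref{sec:proofs}. We do not revisit the other topics of \citet{LGL2018}, namely adaptation to unknown $T$ and $R$, and MCMC sampling.

\section{A penalized game for online clustering}\label{sec:notation}

Fix integers $d,p\geq1$ and $T\geq2$, and a radius $R>0$. Write $B_d(r)$ for the closed Euclidean ball of $\R^d$ with center $0$ and radius $r$. As in \citet[][Section 3.3]{LGL2018}, $R$ bounds the norm of the observations, so that $x_1,\dots,x_T\in B_d(R)$. A partition is a vector of centers $\bc=(c_1,\dots,c_k)\in\CC=\bigcup_{k=1}^p\R^{dk}$, and $|\bc|=k$ is its number of cells. We set $\CC(k,r)=B_d(r)^k$ and
\begin{equation*}
\ell(\bc,x)=\min_{1\leq j\leq|\bc|}|c_j-x|_2^2,\qquad
\ell_\alpha(\bc,x)=\ell(\bc,x)+\alpha|\bc|,\qquad
\alpha=\sqrt{\frac{\log T}{T}}.
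\end{equation*}
Thus $\alpha T=\sqrt{T\log T}$. The cumulative penalized loss is $S_t(\bc)=\sum_{u=1}^t\ell_\alpha(\bc,x_u)$, with $S_0\equiv0$.
\medskip

A strategy $(\hat\rho_t)$ draws $\hat\bc_t\in\CC$ from a distribution $\hat\rho_t$ which may depend on the past observations and on the past draws. The sequence $(x_t)$ is deterministic, and $\E$ denotes the expectation over all the draws. In particular, once the strategy is fixed, \emph{the unconditional distribution of $\hat\bc_t$ is determined by $x_1,\dots,x_{t-1}$}. For $s\in\llbracket1,p\rrbracket=\{1,\dots,p\}$, the penalized regret is
\begin{equation*}
\Reg_T(s)=\sum_{t=1}^T\E\,\ell_\alpha(\hat\bc_t,x_t)-\inf_{\bc\in\CC(s,R)}\sum_{t=1}^T\ell(\bc,x_t).
\end{equation*}
Let $\omega_{s,R}$ be the set of sequences for which the smallest number of cells of a minimizer of $S_T$ over $\bigcup_{k=1}^p\CC(k,R)$ is $s$. This is Assumption $\mathcal{H}(s)$ of \citet{LGL2018}. The minimax regret is
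\begin{equation*}
\mathcal{V}_T(s)=\inf_{(\hat\rho_t)}\ \sup_{(x_t)\in\omega_{s,R}}\Reg_T(s),
\end{equation*}
where the infimum runs over the strategies with support $\bigcup_{k=1}^p\CC(k,2R)$.
\medskip

For the upper bound we use Algorithm~\ref{alg:gibbs}, which has exactly this support. Its prior $\pi$ draws $k\in\llbracket1,p\rrbracket$ with probability proportional to $2^{-k}$, and then $\bc$ uniformly in $\CC(k,2R)$. This is the prior of \citet{LGL2018} with their parameter $\eta$ set to $\log2$. Our quasi-posterior has no variance term, and it includes the penalty of the current round.

\begin{algorithm}[h]
\caption{The penalized quasi-Bayesian forecaster}\label{alg:gibbs}
\begin{algorithmic}[1]
\State \textbf{Input parameter}: $\lambda>0$
\For{$t\in\llbracket1,T\rrbracket$}
\State Draw $\hat\bc_t$ from $\mathrm{d}\hat\rho_t(\bc)\propto\exp\big(-\lambda S_{t-1}(\bc)-\lambda\alpha|\bc|\big)\,\mathrm{d}\pi(\bc)$
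\State Observe $x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Minimax regret bounds}\label{sec:bounds}

\subsection{Preliminary regret bounds}

The first bound holds for all bounded sequences and does not involve $p$.

\begin{prop}\label{prop:upper}
Let $M=9R^2$. For any $\lambda>0$, any $s\in\llbracket1,p\rrbracket$ and any sequence in $B_d(R)$, Algorithm~\ref{alg:gibbs} satisfies
\begin{equation*}
\Reg_T(s)\leq s\sqrt{T\log T}+M+\frac{2ds\log T}{\lambda}+\frac{\lambda M^2T}{8}.
\end{equation*}
\end{prop}

The first term is the price of $s$ centers over $T$ rounds. The next result shows that no strategy avoids it, whatever its support.

\begin{prop}\label{prop:lower}
Let $s\in\llbracket1,p\rrbracket$ and assume that
\begin{equation}\label{eq:weak}
T\geq6s\qquad\text{and}\qquad R>4s^{1/d}\sqrt{s\alpha}.
\end{equation}
For any strategy, there is a sequence in $\omega_{s,R}$ on which $\Reg_T(s)>s\sqrt{T\log T}$.
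\end{prop}

\subsection{Minimax regret}

The hypothesis of \citet[][Theorem 2]{LGL2018} contains the expression $\log T^{\frac14}$. Their proof suggests the meaning $(\log T)^{1/4}$, but it may also be read as $\log(T^{1/4})$. We cover both readings.

\begin{theo}\label{thm:main}
Let $L$ denote either $(\log T)^{1/4}$ or $\log(T^{1/4})$. Let $s\in\llbracket1,p\rrbracket$ and $R>0$ satisfy
\begin{equation}\label{eq:conds}
2\leq s\leq\left(\frac{RT^{1/4}}{6L}\right)^{\frac{d}{d+1}}
\qquad\text{and}\qquad
T^{\frac{d+2}{2}}\geq8R^{2d}\sqrt{\log T}.
\end{equation}
Then
\begin{equation*}
s\sqrt{T\log T}\leq\mathcal{V}_T(s)\leq\left(1+18R^2\sqrt{d/s}\right)s\sqrt{T\log T}.
\end{equation*}
In particular, \eqref{eq:original} holds with $\mathrm{const.}=1+18R^2\sqrt d$.
\end{theo}

As in the original theorem, the constant depends on $R$ and $d$. It is uniform in $s$, $T$ and $p$. For fixed $R$ and $d$, the conditions \eqref{eq:conds} allow $s$ to tend to infinity with $T$, and the ratio of the two bounds then tends to $1$.

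\begin{rem}
The rate is attained without knowing $s$. With $\lambda=4\alpha\sqrt d/M$, Proposition~\ref{prop:upper} gives, for all $s\in\llbracket1,p\rrbracket$ at once,
\begin{equation*}
\Reg_T(s)\leq s\alpha T+M+\frac{s+1}{2}M\sqrt d\,\alpha T\leq\big(1+18R^2\sqrt d\big)s\sqrt{T\log T}.
\end{equation*}
\end{rem}

\begin{rem}
Like \eqref{eq:original}, Theorem~\ref{thm:main} concerns the penalized regret. The factor $\sqrt{\log T}$ in the lower bound comes from the penalty $\alpha$, and we make no claim that it is needed when the penalty is removed.
\end{rem}

\section{Proofs}\label{sec:proofs}

Apart from Jensen's inequality, the only result we quote is Hoeffding's lemma \citep[see][Lemma 2.2]{CBL2006}: if a random variable $Y$ takes values in $[0,M]$, then for any $\lambda>0$,
\begin{equation}\label{eq:hoeffding}
\E\,e^{-\lambda Y}\leq\exp\left(-\lambda\E Y+\lambda^2M^2/8\right).
\end{equation}
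Both are used for the upper bound only.

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $W_t=\int e^{-\lambda S_t}\mathrm{d}\pi$, so that $W_0=1$. The centers lie in $B_d(2R)$ and the data in $B_d(R)$, hence $\ell(\hat\bc_t,x_t)\in[0,M]$. Dividing $W_t$ and $W_{t-1}$ by the normalizing constant of $\hat\rho_t$ gives
\begin{equation*}
\frac{W_t}{W_{t-1}}=\frac{\E\,e^{-\lambda\ell(\hat\bc_t,x_t)}}{\E\,e^{\lambda\alpha|\hat\bc_t|}}
\leq\exp\left(-\lambda\E\,\ell_\alpha(\hat\bc_t,x_t)+\frac{\lambda^2M^2}{8}\right),
\end{equation*}
by \eqref{eq:hoeffding} in the numerator and Jensen's inequality in the denominator. Multiplying over $t$, we get
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\E\,\ell_\alpha(\hat\bc_t,x_t)\leq-\frac{\log W_T}{\lambda}+\frac{\lambda M^2T}{8}.
\end{equation}

Fix $\bc\in\CC(s,R)$ and let $A=(1-\frac1T)\bc+\frac1T\CC(s,2R)$. This is a subset of $\CC(s,2R)$ of relative volume $T^{-ds}$, so $\pi(A)\geq2^{-s}T^{-ds}\geq T^{-2ds}$. If $\bc'\in A$ and $c_j$ is a center of $\bc$ nearest to $x_t$, the convexity of $|\cdot-x_t|_2^2$ gives
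\begin{equation*}
\ell(\bc',x_t)\leq|c'_j-x_t|_2^2\leq\ell(\bc,x_t)+M/T.
\end{equation*}
Restricting the integral $W_T$ to $A$ therefore yields
\begin{equation*}
-\frac{\log W_T}{\lambda}\leq\sum_{t=1}^T\ell(\bc,x_t)+s\alpha T+M+\frac{2ds\log T}{\lambda}.
\end{equation*}
We insert this in \eqref{eq:telescope} and take the infimum over $\bc$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Separated points.}
Let $r=2\sqrt{s\alpha}$, and take a maximal subset of $B_d(R)$ with mutual distances at least $2r$. The balls of radius $2r$ around its points cover $B_d(R)$. Comparing volumes, it has at least $(R/2r)^d$ points, and $(R/2r)^d>s$ by \eqref{eq:weak}. We keep $s+1$ of them, $z_1,\dots,z_{s+1}$. The open balls of radius $r$ around these points are disjoint, so at most $|\bc|$ of them contain a center of $\bc$. Hence
\begin{equation}\label{eq:count}
\sum_{i=1}^n\ell(\bc,z_i)\geq4s\alpha\,(n-|\bc|)\qquad\text{for all }\bc\in\CC\text{ and }n\in\{s,s+1\},
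\end{equation}
however the points are numbered.

\paragraph{The sequence.}
Fix a strategy. Define the shortage of centers $\delta_t$ and the surplus $G_t$ by
\begin{equation*}
\delta_t=s-\E|\hat\bc_t|,\qquad G_t=\frac1\alpha\sum_{u=1}^t\E\,\ell_\alpha(\hat\bc_u,x_u)-st.
\end{equation*}
Then $\delta_t<s$, $G_0=0$, and
\begin{equation}\label{eq:increment}
G_t=G_{t-1}+\frac1\alpha\E\,\ell(\hat\bc_t,x_t)-\delta_t.
\end{equation}
The numbers $\delta_t$, $G_{t-1}$ and $\E\,\ell(\hat\bc_t,z_i)$ depend only on $x_1,\dots,x_{t-1}$, not on the outcome of the draws. We may thus use them to choose $x_t$, and the resulting sequence is deterministic.
\medskip

Number the $s+1$ points so that $z_1$ maximizes $\E\,\ell(\hat\bc_1,z_i)$, and set $x_1=z_1$. Since $4s\geq s+1$, inequality \eqref{eq:count} with $n=s+1$ gives
\begin{equation*}
4s\,\E\,\ell(\hat\bc_1,x_1)\geq\sum_{i=1}^{s+1}\E\,\ell(\hat\bc_1,z_i)\geq4s\alpha(1+\delta_1),
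\end{equation*}
so $G_1\geq1$. The point $z_{s+1}$ is not used again. For $t\geq2$, given that $G_{t-1}>0$, we distinguish two cases.
\begin{itemize}
\item \emph{Cyclic round}: $\delta_t\leq G_{t-1}/2$. Let $x_t$ be the successor, in the cycle $z_1,\dots,z_s,z_1,\dots$, of the point played at the last cyclic round. Round $1$ counts as cyclic. By \eqref{eq:increment},
\begin{equation*}
G_t\geq G_{t-1}-\delta_t\geq G_{t-1}/2.
\end{equation*}
\item \emph{Greedy round}: $\delta_t>G_{t-1}/2$. Let $x_t$ maximize $\E\,\ell(\hat\bc_t,\cdot)$ over $z_1,\dots,z_s$. Inequality \eqref{eq:count} with $n=s$ gives $\E\,\ell(\hat\bc_t,x_t)\geq4\alpha\delta_t$. By \eqref{eq:increment},
\begin{equation*}
G_t\geq G_{t-1}+3\delta_t\geq2G_{t-1}.
\end{equation*}
\end{itemize}
In both cases $G_t>0$. The partition $\mathbf{z}=(z_1,\dots,z_s)\in\CC(s,R)$ satisfies $\ell(\mathbf z,x_t)=0$ for all $t$, so
\begin{equation*}
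\Reg_T(s)=s\alpha T+\alpha G_T>s\sqrt{T\log T}.
\end{equation*}

\paragraph{The sequence belongs to $\omega_{s,R}$.}
Let $D_t$ be the number of greedy rounds minus the number of cyclic rounds up to time $t$. As $D_1=-1$ and $G_1\geq1$, the two cases show by induction that $G_t\geq2^{D_t+1}$. At a greedy round $t$, we thus have
\begin{equation*}
2^{D_t}=2^{D_{t-1}+1}\leq G_{t-1}<2\delta_t<2s\leq2^s.
\end{equation*}
Since $D_t$ decreases at the other rounds, $D_T<s$. More than $(T-s)/2$ rounds are therefore cyclic, and each of $z_1,\dots,z_s$ is played more than
\begin{equation*}
\frac{T-s}{2s}-1\geq\frac{T}{4s}
\end{equation*}
times, where we used $T\geq6s$. If $|\bc|<s$, it follows from \eqref{eq:count} that
\begin{equation*}
S_T(\bc)>\frac{T}{4s}\,4s\alpha(s-|\bc|)+\alpha T|\bc|=s\alpha T.
\end{equation*}
If $|\bc|>s$, the penalty alone gives $S_T(\bc)>s\alpha T$. Among partitions with $s$ cells, the minimum of $S_T$ is $S_T(\mathbf z)=s\alpha T$. Every minimizer of $S_T$ thus has $s$ cells, and $(x_t)\in\omega_{s,R}$. \qed

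\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, take $\lambda=4\alpha\sqrt{ds}/M$ in Proposition~\ref{prop:upper}. Since $\log T=\alpha^2T$ and $\alpha T\geq1$,
\begin{equation*}
\mathcal{V}_T(s)\leq s\alpha T+M+M\sqrt{ds}\,\alpha T\leq\left(1+2M\sqrt{d/s}\right)s\alpha T.
\end{equation*}

For the lower bound, it suffices by Proposition~\ref{prop:lower} to derive \eqref{eq:weak} from \eqref{eq:conds}. The first condition in \eqref{eq:conds} gives $R\geq6Ls^{1+1/d}T^{-1/4}$. Substituting this in the second one, we get
\begin{equation*}
(T/s^2)^{d+1}\geq8\sqrt{\log T}\,(6L)^{2d}\geq4\,(6L)^{2d}.
\end{equation*}
Under either reading of $L$, we have $6L\geq1$ for $T\geq2$, and $6L\geq2$ for $T\geq4$. The first bound gives $T\geq s^2\geq4$. The second then gives $T\geq4s^2$, so that $T\geq6s$ and $T\geq16$. Finally, $T\geq16$ implies $(\log T)^3\geq16$, hence $L\geq\frac12(\log T)^{1/4}$ under either reading. Therefore
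\begin{equation*}
R\geq3s^{1+1/d}\sqrt\alpha>4s^{1/d}\sqrt{s\alpha},
\end{equation*}
because $3\sqrt s>4$ for $s\geq2$. \qed

\end{document}
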